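# Mixing $k$-Bit Mutations Can Help or Harm in Any Pattern in Evolutionary Bi-objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A selection hyper-heuristic draws its moves from a portfolio of low-level heuristics. For the multi-objective evolutionary algorithm GSEMO, two mutation operators are known to succeed together on a problem where each fails alone. In this paper, we determine which patterns of success and failure are possible. Take any constant $K$, any non-empty family of portfolios drawn from the $1$-bit, …, $K$-bit mutations, and any polynomial $w$. We construct a bi-objective function on which the portfolios in the family need polynomial expected time from every initial population, while all others need exponential time with overwhelming probability from a random start. This holds for every heuristic selection method that tries each of its operators, with uniform parent selection and elitist acceptance, with probability at least $1/2$ in any $w(n)$ consecutive iterations. In particular, one-bit and two-bit mutation can each be efficient from every population although their random mixture takes exponential time. The picture changes if there is only one objective, or if an offspring may win a tie only against its own parent. For uniform mixing, uniform parent selection and polynomially many objective vectors, the non-empty families that are efficient from every population are then exactly those closed under adding operators.

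## 1 Introduction

A selection hyper-heuristic is given a portfolio of low-level heuristics and decides during the run which of them to apply [1]. The user still has to choose the portfolio. It is tempting to be generous, since a useless heuristic seems to cost only the evaluations spent on it. This paper studies whether that reasoning is valid for multi-objective evolutionary algorithms (EAs).

Running time analyses of hyper-heuristics mostly concern one objective. Lehre and Özcan [13] showed that mixing mutation operators can be necessary for efficiency. He et al. [9] proved a safety guarantee for the (1+1) EA with strict elitist acceptance: the asymptotic hitting time of a mixture is at most that of its worst operator. Later work showed that learning mechanisms make asymptotically optimal use of $k$-bit mutations on LeadingOnes [4, 14, 15]. Negative results exist as well. Jansen and Wegener [12] gave a function on which cycling through mutation rates leads into a trap that the standard rate avoids. Dang and Lehre [2] gave one on which a non-elitist EA fails with uniformly mixed rates but succeeds with self-adaptation.

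For multi-objective optimization, Qian, Tang and Zhou [16] proved that mixing can make GSEMO exponentially faster, whether one mixes selection mechanisms, mutation operators or acceptance strategies. On their function SPG, the portfolio of one-bit and two-bit mutation is efficient and neither operator is efficient alone. They explain the gain by each heuristic covering a deficiency of the other. This leaves open which other patterns can occur, and in particular whether two heuristics without any deficiency can spoil each other.

We answer this question for portfolios of $k$-bit mutations with $k\le K$, where $K$ is a constant. We call a portfolio efficient only if it takes polynomial expected time from *every* initial population, so an efficient portfolio cannot owe its success to avoiding a trap.

- **With two objectives, every pattern occurs** (Theorems 1 and 2). For any non-empty family of portfolios and any polynomial $w$, there is a function on which exactly that family is efficient. All other portfolios need more than $e^{n/2}$ iterations with overwhelming probability from a random start. The heuristic selection method may learn in any way, provided that it is $w$-recurrent. Roughly, it must retry each operator, with uniform parent selection and elitist acceptance, every $w(n)$ iterations.
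- **Two efficient operators can have an inefficient mixture** (Corollary 1). Thus no guarantee in the spirit of [9] holds for the worst-case expected running time of GSEMO. The effect is reminiscent of Parrondo's paradox [8].
- **With one objective, exactly the monotone patterns occur** (Theorems 3 and 4). This holds for uniform mixing on functions with polynomially many values. It extends to any number of objectives under uniform parent selection and the parent-aware acceptance rule that was designed in [16] for one particular function.

To our knowledge, neither the first nor the second statement was known. The construction builds on three earlier ideas. Friedrich et al. [5] discovered that one member of the population can keep resetting the random walk of another. Paths whose gaps require particular operators come from [13, 16]. Long paths are due to Horn et al. [10] and Rudolph [17]. The new ingredient is a plateau that creates its own source of resets, which is harmless for a prescribed set of operators and fatal when any other operator is present. Theorem 3 uses the standard comparison of Dirichlet forms [3].

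Section 2 fixes the model and gives two lemmas. Section 3 treats elitist acceptance with two objectives. Section 4 treats one objective and parent-aware acceptance, and Section 5 concludes.

## 2 Preliminaries

We maximize a function $f=(f_1,\dots,f_m):\{0,1\}^n\to\mathbb R^m$. We write $|x|_1$ for the number of 1-bits of $x$, $H$ for the Hamming distance, and $[K]=\{1,\dots,K\}$. Throughout, $K\ge2$ is a constant and $n$ is sufficiently large.

**Definition 1 (Domination).** *A solution $x$ weakly dominates $y$ if $f_i(x)\ge f_i(y)$ for all $i$. It dominates $y$ if in addition $f(x)\ne f(y)$. Solutions dominated by no solution are Pareto optimal, and their objective vectors form the Pareto front. A population is a non-empty set of solutions in which no member weakly dominates another.*

The *$k$-bit mutation* flips a uniformly random set of $k$ positions. A *portfolio* is a non-empty set $R\subseteq[K]$ of such operators. Algorithm 1 is GSEMO [7] with a heuristic selection step. Its running time is the number of iterations until $f(P)$ equals the Pareto front.

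**Algorithm 1** GSEMO with portfolio $R$

1. Start with a population $P$, by default one uniformly random solution.
2. Repeat:
   - **[Heuristic selection]** Choose a selection mechanism, an operator $k\in R$ and an acceptance strategy.
   - **[Selection]** Draw a parent $x\in P$ by the chosen mechanism.
   - **[Mutation]** Obtain $x'$ from $x$ by $k$-bit mutation.
   - **[Acceptance]** If no member weakly dominates $x'$, insert $x'$ and delete the members it dominates. If $f(x')=f(z)$ for some $z\in P$, the acceptance strategy decides whether $x'$ replaces $z$. Otherwise discard $x'$.

A selection mechanism is any rule for drawing a member, such as uniform selection or fair selection [6]. The acceptance strategies are the three of [16]:

- **elitist:** $x'$ always replaces $z$;
- **strict:** $x'$ never replaces $z$;
- **parent-aware:** $x'$ replaces $z$ if and only if $z=x$. This is the rule of GSEMO$_{mixed}$ in [16].

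The heuristic selection method may be randomized and may depend on $f$ and on the whole history. A *standard $k$-iteration* is one for which the method chooses uniform selection, $k$-bit mutation and elitist acceptance.

**Definition 2 (Recurrence).** *A method is $w$-recurrent on $R$ if it uses only operators from $R$ and the following holds for every $k\in R$. Conditioned on any history, the next $w$ iterations include a standard $k$-iteration with probability at least $1/2$.*

A method that always gives each standard $k$-iteration, $k\in R$, probability at least $1/w$ is $w$-recurrent. With uniform selection and elitist acceptance, this covers pure strategies and fixed mixing probabilities. It also covers $\varepsilon$-greedy learning and roulette-wheel learning with bounded weights, as in [15]. Cycling through $R$ is $K$-recurrent.

All waiting times in Section 3 are bounded by the following lemma.

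**Lemma 1.** *Let the method be $w$-recurrent on $R$, let all populations have at most $N$ members, and put $W=2Nwn^K$. Fix $k\in R$. Before each iteration, designate a member $x$ and a solution $y$ with $H(x,y)=k$, depending on the history. Call the iteration a hit if it is a standard $k$-iteration that selects $x$ and creates $y$. Conditioned on any history, the expected time to the next hit is at most $W$, and the next $nW$ iterations contain no hit with probability at most $e^{-n}$.*

*Proof.* A block of $w$ iterations contains a standard $k$-iteration with probability at least $1/2$. The first such iteration is a hit with probability at least $1/(Nn^K)$, because parent and mutation are drawn after the method has made its choice. So each block contains a hit with conditional probability at least $\delta=1/(2Nn^K)$. Since $W=w/\delta$ and $(1-\delta)^{n/\delta}\le e^{-n}$, both claims follow. □

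We write $a\doteq b$ if $\min(a,K+1)=\min(b,K+1)$. This relation is preserved under sums of non-negative numbers. The next lemma is the usual long path construction [10, 17], in the form used in [18].

**Lemma 2.** *For every $b\ge 0$ there is a sequence $\gamma_0,\gamma_1,\dots$ of at least $2^b$ strings of length $(K+1)b$ such that $\gamma_0$ is all-zero and $H(\gamma_i,\gamma_j)\doteq|i-j|$ for all $i,j$.*

*Proof.* Put $\kappa=K+1$, and start from the empty string for $b=0$. Given $\gamma_0,\dots,\gamma_e$, list first $0^\kappa\gamma_0,\dots,0^\kappa\gamma_e$, then $1^i0^{\kappa-i}\gamma_e$ for $1\le i<\kappa$, and finally $1^\kappa\gamma_e,\dots,1^\kappa\gamma_0$.

The property is clear within each part. Between the first and the last part, both the distance and the index difference are at least $\kappa$. The strings $0^\kappa\gamma_a$ and $1^i0^{\kappa-i}\gamma_e$ have distance $i+H(\gamma_a,\gamma_e)$ and index difference $i+e-a$. The remaining case is symmetric. □

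## 3 Mixing Mutation Operators with Two Objectives

In this section, we fix a non-empty family $\mathcal F$ of portfolios and a polynomially bounded positive integer $w=w(n)$. We define the function BPG (branching plateaus with gates), which has a trunk and several branches leading to the optimum.

A *branch* is a pair $\beta=(S,r)$ with $S\in\mathcal F$ and $1\le r\le\max S$. Put

$$N=1+\sum_{(S,r)}\big(1+K-|S|\big),\qquad W=2Nwn^K,\qquad D=nW,\qquad \ell=K(D+K+1),$$

where the sum is over all branches. Note that $N$ is a constant.

Let $n'=\lceil 3n/4\rceil$. The *trunk* consists of the solutions $u_i=1^i0^{n-i}$ for $0\le i\le n'$. Among the last $n-n'$ positions, reserve disjoint blocks: one extra block of $K$ bits, and for each branch a block carrying a path $\gamma_0,\dots,\gamma_{3K\ell}$ from Lemma 2. This needs only $O(\log n)$ positions.

For $0\le j\le K$, let $\beta[d,j]$ be the solution with ones in the first $n'$ positions, $\gamma_d$ in the block of $\beta$, $1^j0^{K-j}$ in the extra block, and zeros elsewhere. We call $d$ its *depth*. For $\beta'\neq\beta$, Lemma 2 gives

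$$\begin{aligned}
H(\beta[d,j],\beta[d',j'])&\doteq|d-d'|+|j-j'|,\\
H(\beta[d,j],\beta'[d',j'])&\doteq d+d'+|j-j'|,\\
H(\beta[d,j],u_i)&\doteq d+j+n'-i.
\end{aligned}\tag{1}$$

Let $\beta=(S,r)$ with $S=\{a_1,\dots,a_q\}$ and $t=\max S$. The *special points* of $\beta$ are the following.

- The *entry* is $p_0=\beta[r,0]$.
- The *plateau points* are $p_i=\beta[r+it,0]$ for $1\le i\le2\ell$.
- The *gate points* $g_1,\dots,g_{2q+1}$ have the form $\beta[d,0]$. Starting from $p_{2\ell}$, their depths increase successively by $t,a_1,t,a_2,\dots,t,a_q,t$. The last one, $g_{2q+1}$, is the *exit*.
- The *side points* are $c_{i,j}=\beta[r+it,j]$ for $1\le i\le\ell$ and $j\in[K]\setminus S$.

**Definition 3 (BPG).** *Give each solution other than an exit a class and a height as follows.*

| solution | class | height $h$ |
|---|---|---|
| $x$ neither special nor on the trunk | base | $n-\lvert x\rvert_1$ |
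| $u_i$ | base | $n+i$ |
| $p_0$ of $\beta$ | $A_\beta$ | $0$ |
| $p_i$ of $\beta$, $1\le i\le 2\ell$ | $A_\beta$ | $1$ |
| $g_i$ of $\beta$, $1\le i\le 2q$ | $A_\beta$ | $1+i$ |
| $c_{i,j}$ of $\beta$ | $C_{\beta,j}$ | $\ell-i$ |

*Number the classes $0,\dots,N-1$, let $\nu(x)$ be the number of the class of $x$, and put $B=2n+\ell$. Then*

$$BPG(x)=\begin{cases}(NB,\;B)&\text{if }x\text{ is an exit},\\ \big(h(x)+\nu(x)B,\;\;h(x)-\nu(x)B\big)&\text{otherwise.}\end{cases}$$

All heights lie in $[0,B)$. Hence solutions of different classes are incomparable, and solutions of one class are compared by height. An exit dominates every non-exit, so the exits are exactly the Pareto optimal solutions.

Until an exit is found, the population therefore has at most one member per class. An occupied class stays occupied, and the height of its member never decreases. In particular, Lemma 1 applies with the above $N$ and $W$. The function has $O(wn^{K+1})$ objective vectors and can be evaluated in polynomial time.

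Theorem 1 shows that every portfolio outside $\mathcal F$ fails. On a branch $(S,r)$, a proper subset of $S$ cannot pass the gate. A portfolio containing some $j\notin S$ creates a side point early in the walk over the plateau. That point stays behind in the population and keeps sending the walk back. Theorem 2 shows that every portfolio $S\in\mathcal F$ succeeds. No operator of $S$ leads from a side point to the plateau of its branch $(S,r)$, so side points are harmless there even if they are present from the start. The parameter $r$ provides an entry for each trunk position at which $S$ may stop.

**Theorem 1.** *Let $R\notin\mathcal F$ be a portfolio, and consider any $w$-recurrent method on $R$, started from a uniformly random solution. With probability $1-e^{-\Omega(n)}$, GSEMO generates no Pareto optimal solution of BPG in its first $e^{n/2}$ iterations.*

*Proof.* By Chernoff bounds, the initial solution has at most $2n/3$ ones with probability $1-e^{-\Omega(n)}$. Assume this, and consider the run up to the first exit. The base member is then always on the trunk or has at most $2n/3$ ones. In the latter case, its distance to every special point exceeds $K$.

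Fix a branch $\beta=(S,r)$ with $t=\max S$. Let $\Delta$ be the largest depth of a special point of $\beta$ in the current population, or $0$ if there is none. By (1), a parent that is not a special point of $\beta$ can create special points of $\beta$ only at depth at most $K$. Together with the first line of (1), this gives:

$(*)$ Any offspring that is a special point of $\beta$ has depth at most $\Delta+K$.

Since $R\ne S$, one of two cases applies.

*Case 1: $R\subsetneq S$.* Choose $a_e\in S\setminus R$, and let $G=\{g_{2e},\dots,g_{2q+1}\}$. The point $g_{2e-1}$ has distance $a_e\notin R$ from $g_{2e}$, and distance greater than $t$ from the rest of $G$. Every other special point of $\beta$ outside $G$ lies at least $t$ levels shallower than $g_{2e-1}$, so its distance to $G$ exceeds $t$. All remaining possible parents have distance greater than $K$ from $G$. As $\max R\le t$, the set $G$ is never entered, and the exit of $\beta$ is not generated.

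*Case 2: there is some $j\in R\setminus S$.* Apply Lemma 1 with $k=j$ and the following designation.

- If $C_{\beta,j}$ has a member $c_{i,j}$, designate it as the parent and $p_i$ as the offspring.
- Otherwise, if the member of $A_\beta$ is $p_i$ with $1\le i\le\ell$, designate it as the parent and $c_{i,j}$ as the offspring.
- Otherwise, designate arbitrarily.

By a union bound, with probability at least $1-e^{-n/2}$, any $D$ consecutive iterations among the first $e^{n/2}$ contain a hit. Assume this event. Suppose for a contradiction that the first gate point of $\beta$ is generated in an iteration $\tau^*\le e^{n/2}$, and that no exit was found earlier.

Let $\tau_0$ be the first iteration that generates a plateau or gate point of $\beta$. Before $\tau_0$, the branch is represented only by $p_0$, which has depth at most $K$, and by side points. A side point that replaces another one is not deeper than it. So the largest value of $\max(\Delta,K)$ seen so far grows only when an empty side class becomes occupied. This happens at most $K-1$ times, and $(*)$ gives $\Delta\le K^2$ before $\tau_0$.

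By $(*)$ again, all special points of $\beta$ generated up to iteration $\tau_0+D$ have depth at most $K^2+K(D+1)=\ell$. Hence $\tau^*>\tau_0+D$. Moreover, from iteration $\tau_0$ to iteration $\tau_0+D$, the member of $A_\beta$ is a plateau point $p_i$ with $i\le\ell$. The iterations $\tau_0+1,\dots,\tau_0+D$ contain a hit. Thus $C_{\beta,j}$ is occupied from iteration $\tau_0+D$ on.

Now let $\tau_1$ be the last iteration in $[\tau_0+D,\tau^*)$ after which the member of $A_\beta$ is some $p_i$ with $i\le\ell$. At that time $\Delta\le r+\ell t$, since no side point is deeper. Every gate point has depth greater than $r+\ell t+\ell$, so $(*)$ implies
$$\tau^*-\tau_1>\ell/K>D.$$
Therefore one of the iterations $\tau_1+1,\dots,\tau_1+D$ is a hit. It creates some $p_i$ with $1\le i\le\ell$ from the member of $C_{\beta,j}$. This offspring ties with the member of $A_\beta$, which is still a plateau point, and replaces it by elitist acceptance. This contradicts the choice of $\tau_1$.

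In both cases, the probability that the first exit belongs to $\beta$ and appears within $e^{n/2}$ iterations is at most $e^{-n/2}$. A union bound over the constantly many branches completes the proof. □

**Theorem 2.** *Let $S\in\mathcal F$, and consider any $w$-recurrent method on $S$. From every initial population, the expected running time of GSEMO on BPG is $O(w^3n^{3K+2})$.*

*Proof.* Put $t=\max S$. We split the run into four phases, and stop as soon as any exit is found. By Lemma 1, each hit takes expected time at most $W$. The first three phases use hits for $k=t$.

*Phase 1: the base member becomes some $u_i$ with $i>n'-t$.* If the base class is empty, take any member. Flipping $t$ of its first $n'$ bits gives a base solution. Otherwise, let $x$ be the base member. Until the phase ends, there is a higher base solution at distance $t$ from $x$:

- Suppose that $x$ is off the trunk and $|x|_1\ge t$. Flip $t$ ones, including one among the first $n'$ positions if there is one. The result has a zero among these positions, so it is not special. It has fewer ones than $x$, so it is higher.
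- Suppose that $x$ is off the trunk and $|x|_1<t$. Then $H(x,u_0)<t<H(x,u_{n'})$, and $H(x,u_i)$ changes by one when $i$ does. So some $u_i$ has distance exactly $t$.
- Suppose that $x=u_i$ with $i\le n'-t$. Take $u_{i+t}$.

Hence $2n+1$ hits suffice. Afterwards, the base member is always of the form $u_{n'-\sigma}$ with $0\le\sigma<t$.

*Phase 2: reaching a plateau.* By (1), the entry of the branch $(S,t-\sigma)$ has distance $t$ from $u_{n'-\sigma}$. So after one hit, $A_\beta$ is occupied for some branch $\beta=(S,r)$, which we now fix. If its member is $p_0$, one more hit raises its height to at least $1$.

*Phase 3: crossing the plateau.* Consider a plateau point $p_i$ of $\beta$. By (1), its distance to every trunk point and to every special point of another branch exceeds $t$. Its distance to a side point $c_{i',j}$ of $\beta$ is $j\notin S$ if $i'=i$, and exceeds $t$ otherwise. Thus only the member of $A_\beta$ can create a plateau point of $\beta$. From $p_i$, it can create only the plateau points $p_{i\pm1}$, and only by $t$-bit mutation.

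Let $Y=i$ while this member is $p_i$, and let $Y=2\ell+1$ once it is a gate point. A decrease of $Y$ is always by one, and there is none at $Y=1$ because $p_0$ is lower. Given the parent $p_i$ and the operator $t$, its predecessor and its successor on the branch are equally likely to be created. Each of the three acceptance strategies accepts the successor whenever it would accept the predecessor. So in every iteration, an increase of $Y$ is at least as likely as a decrease.

Each change of $Y$ therefore raises $Y^2$ by at least $1$ in expectation. It follows that the expected number of changes in this phase is at most $(2\ell+1)^2$. A hit that creates the successor changes $Y$, so the expected time to the next change is at most $W$, conditioned on any history. The phase thus takes expected time $O(\ell^2W)$.

*Phase 4: passing the gate.* Consecutive gate points have a distance in $S$, and each dominates the one before. At most $2K$ further hits, each for the appropriate $k\in S$, give the exit.

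The total expected time is $O((n+\ell^2)W)=O(n^2W^3)=O(w^3n^{3K+2})$. □

For $K=2$ and $\mathcal F=\{\{1,2\}\}$, these theorems give the pattern of SPG in [16]. The family $\mathcal F=\{\{1\},\{2\}\}$ gives the reverse pattern.

**Corollary 1.** *For every polynomially bounded integer $w\ge2$, there is a bi-objective function on which GSEMO with uniform selection and elitist acceptance behaves as follows.*

1. *With only one-bit mutation, and also with only two-bit mutation, the expected running time is $O(w^3n^8)$ from every initial population.*
2. *Suppose that one-bit mutation is used with probability $p\in[1/w,1-1/w]$ and two-bit mutation otherwise, where $p$ may be adapted within this interval in any way. Then, from a random start, the running time exceeds $e^{n/2}$ with probability $1-e^{-\Omega(n)}$.*

Other families give stranger behavior. If $\mathcal F$ consists of the portfolios of odd size, then adding or removing any one operator switches between polynomial and exponential time. If $\mathcal F=\{S\}$, then all proper subsets and all proper supersets of $S$ fail.

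Note that the recurrence assumption cannot be dropped from Theorem 1. Suppose that uniform mixing over some $S\subseteq R$ takes expected time at most $T\ge 1$ from every population. In round $i=1,2,\dots$, run uniform mixing on each non-empty subset of $R$ for $2^i$ iterations. Once $2^i\ge4T$, a round fails with probability at most $1/4$ by Markov's inequality, so the expected running time is $O(T)$. A method can therefore protect itself by suspending operators for ever longer periods. Theorem 1 shows that no polynomial bound on these periods, fixed in advance, is enough.

## 4 Mixing Mutation Operators with One Objective or Parent-aware Acceptance

In this section, we use uniform selection and parent-aware acceptance. With one objective, the population has a single member, so this rule coincides with elitist acceptance.

We describe a mutation operator by the probabilities $\mu(x,y)$ of creating $y$ from $x$, and call it *symmetric* if $\mu(x,y)=\mu(y,x)$. The $k$-bit mutations, bit-wise mutation and their fixed mixtures are all symmetric. Let $T(\mu)$ be the largest expected running time over all initial populations.

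Theorem 3 shows that the cost of adding operators is now bounded. The idea is that, between two improvements, the population performs a symmetric random walk. Adding transitions to such a walk cannot decrease its asymptotic rate of escape. The resets in Section 3 break exactly this symmetry. Theorem 4 shows that monotonicity is the only restriction.

**Theorem 3.** *Consider GSEMO with uniform selection and parent-aware acceptance. Let $f$ have any number of objectives, $L$ objective vectors, and populations of size at most $N$. If $\mu$ and $\mu'$ are symmetric and $\mu'\ge\alpha\mu$ entrywise for some $\alpha>0$, then*
$$T(\mu')\le\frac{(nN+3)L}{\alpha}\,T(\mu).$$

*Proof.* Assume $T(\mu)<\infty$. Call an iteration *productive* if no member weakly dominates the offspring. Only productive iterations change $f(P)$. A vector that is weakly dominated by a member remains so forever, so there are at most $L$ productive iterations.

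Fix a set $V=f(P)$ other than the Pareto front. Let $\Omega$ be the set of populations with these objective vectors, so that $|\Omega|\le2^{nN}$. For $P,P'\in\Omega$, let $Q(P,P')$ be the probability under $\mu$ of moving from $P$ to $P'$ by an unproductive iteration. Let $\eta(P)=1-\sum_{P'}Q(P,P')$ be the probability of a productive iteration.

For $P\ne P'$, parent-aware acceptance gives $Q(P,P')=\mu(x,y)/|V|$ if $P'$ arises from $P$ by exchanging one member $x$ for $y$, and $Q(P,P')=0$ otherwise. Thus $Q$ is symmetric, and every $\phi\in\mathbb R^\Omega$ satisfies
$$\phi^{\mathsf T}(I-Q)\phi=\frac12\sum_{P\ne P'}Q(P,P')\big(\phi(P)-\phi(P')\big)^2+\sum_P\eta(P)\phi(P)^2 .$$

Define $Q'$ and $\eta'$ from $\mu'$ in the same way. Each coefficient on the right is a non-negative linear combination of entries of $\mu$. Hence the smallest eigenvalues $\lambda$ of $I-Q$ and $\lambda'$ of $I-Q'$ satisfy $\lambda'\ge\alpha\lambda$.

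By the Perron–Frobenius theorem, $1-\lambda$ is the spectral radius of $Q$ and has a non-negative eigenvector. Normalize this vector and use it as the initial distribution. Then the first $s$ iterations are unproductive with probability $(1-\lambda)^s$. Consequently $\lambda>0$ and $T(\mu)\ge1/\lambda$.

Likewise, the symmetric matrix $Q'$ has operator norm $1-\lambda'$. From any $P\in\Omega$, the first $s$ iterations under $\mu'$ are therefore unproductive with probability at most
$$\sqrt{|\Omega|}\,(1-\lambda')^s\le e^{nN-\lambda's}.$$
Since $0<\lambda'\le1$, the expected time to a productive iteration is at most
$$\Big\lceil\frac{nN}{\lambda'}\Big\rceil+\frac1{1-e^{-\lambda'}}\le\frac{nN+3}{\lambda'}\le\frac{nN+3}{\alpha}\,T(\mu).$$
Summing over at most $L$ productive iterations proves the theorem. □

Let $\mu_R$ denote uniform mixing over the portfolio $R$. A family $\mathcal F$ is *upward closed* if $S\in\mathcal F$ and $S\subseteq R\subseteq[K]$ imply $R\in\mathcal F$.

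**Theorem 4.** *For every non-empty upward closed family $\mathcal F$, there is a single-objective function with $O(n)$ values such that $T(\mu_R)=O(n^{K+1})$ for $R\in\mathcal F$, and $T(\mu_R)=\infty$ for all other portfolios $R$.*

*Proof.* For each portfolio $U\notin\mathcal F$, choose a trap $z_U$. Choose the traps so that each has more than $2K$ ones and their pairwise distances exceed $2K$. Give the value $n+2$ to every $x$ that has $|x|_1\le K$, or has $H(x,z_U)\in[K]\setminus U$ for some $U$. Give the value $n+1$ to the traps, and $n-|x|_1$ to all remaining $x$.

If $R\notin\mathcal F$, every offspring of $z_R$ has a value of at most $n$, so a run started there never moves.

Let $R\in\mathcal F$. By upward closure, $R\not\subseteq U$ for every $U\notin\mathcal F$. So some operator of $R$ leads from $z_U$ to an optimum. Every other non-optimal solution has more than $K$ ones, and flipping $k\in R$ of them improves it. Thus each of the $O(n)$ values below the optimum is left with probability at least $1/(Kn^K)$ per iteration. □

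We can now state the classification. For a sequence of functions, one for each $n$, the *efficient family* consists of the portfolios whose uniform mixture has polynomially bounded expected running time from every initial population.

**Corollary 2.** *Consider GSEMO with uniform selection on functions with polynomially many objective vectors. The non-empty families that occur as efficient families are exactly the following.*

| | elitist acceptance | parent-aware acceptance |
|---|---|---|
| one objective | upward closed families | upward closed families |
| $m\ge2$ objectives | **all families** | upward closed families |

*Proof.* Repeating an objective does not change domination, so every example extends to more objectives. Uniform mixing with elitist acceptance is $K$-recurrent, and Theorems 1 and 2 with $w=K$ give the bold entry.

For the other entries, note that $\mu_R\ge\mu_S/K$ whenever $S\subseteq R$. Theorem 3 with $N\le L$ then shows that efficient families are upward closed. Theorem 4 realizes each non-empty upward closed family. □

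## 5 Conclusion

This paper determines which non-empty families of portfolios of constantly many $k$-bit mutations can be efficient from every population, for uniform mixing on functions with polynomially many objective vectors. With one objective, a larger portfolio is never more than polynomially slower. With two objectives and elitist acceptance, every pattern occurs, and the complementarity found in [16] is one of them. The same patterns arise for all methods whose recurrence is bounded by a polynomial fixed in advance. Parent-aware acceptance restores monotonicity, which gives a general reason to use that rule when operators are mixed.

The function BPG is artificial, and the degree of its polynomial bound grows with $K$ and with the degree of $w$. We do not know whether harmful mixtures of efficient operators arise on natural combinatorial problems. We also leave open which sets of constant mixing probabilities, within one portfolio, can be the efficient ones.
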